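# Exact and Efficient Distribution-Free Inference for Sequential Causally Ordered Mediation Pathways

Claude

*Autonomous unpublished manuscript*

## Abstract

A test for a mediation pathway faces a composite null hypothesis with a singular point. For sequential causally ordered mediators, Kundu, Chen and Song (2026) showed that a studentized split-sample Sobel statistic has a limiting $t$ law at each fixed null parameter, assuming normal mediators and a generalized linear outcome model. We obtain an exact null law under weaker assumptions. We construct one randomized statistic for each coefficient on a pathway. The statistic of any vanishing coefficient is exactly standard normal and exactly independent of the others, at every sample size, for arbitrary error distributions and an arbitrary unknown outcome link. In the usual outcome models, the same statistics are uniformly asymptotically equivalent to the full-sample Wald statistics, including at the singular point. Consequently, every similar test of the Gaussian limit problem has an exactly similar, distribution-free version with the same local power. The power guarantees are asymptotic only.

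## 1 Introduction

An exposure often acts through mediators that occur in a known order. Prenatal exposure to a toxicant, for example, may change birth weight, then adolescent metabolism, and finally body mass. Kundu, Chen and Song (2026) study such sequential causally ordered mediators (SCOMs) for continuous, binary and count outcomes. In their models, the pathway that enters the chain at the $k$th mediator has no effect exactly when a product $\alpha_k\eta_k$ vanishes. The Sobel and MaxP tests of this hypothesis are very conservative when both factors are small (Sobel, 1982; MacKinnon et al., 2002).

Following Roy et al. (2024), Kundu, Chen and Song compute Sobel's statistic on $Q$ disjoint folds and studentize the results. Their Theorem 3 states that the resulting statistic, SOMET, converges to $t_{Q-1}$ at each fixed null parameter. A stronger asymptotic guarantee comes from tests that are *similar* in the Gaussian limit, meaning that their rejection probability equals the level $\psi$ on the whole null. Miles and Chambaz (2021), van Garderen and van Giersbergen (2020) and Hillier et al. (2024) give such a test when $1/\psi$ is an integer. Applied to data, it is similar only asymptotically, and only when the estimators are asymptotically normal. To our knowledge, no earlier test in these models is similar in finite samples while keeping the power of these procedures at the singular point.

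This paper makes three contributions. First, we replace the limit in Theorem 3 of Kundu, Chen and Song by an exact null law for a new statistic. It holds at every sample size and every null parameter, without normality, moment conditions or a correct link. Second, we show that exactness costs no first-order power anywhere in the parameter space. Every similar test of the Gaussian limit is matched, and at each level $\psi\le 1/2$ an explicit exact test asymptotically dominates MaxP and Sobel. Third, the results cover pathways with any number of specified links. The main tool is a decoupling theorem that makes several statistics, computed from the same observations, exactly independent under the null.

Section 2 gives the model and Section 3 describes the Wald statistics. Section 4 contains the construction and the main result, Theorem 2. Section 5 discusses limitations. All proofs are in Supplementary Section A.

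## 2 Formulation

### 2.1 Setup

Let $S=M_0$ be the exposure, $W$ a covariate vector containing a constant, $M_1,\dots,M_K$ the ordered mediators and $Y$ a real outcome. Consider the model

$$
M_j=\sum_{i=0}^{j-1}\xi_{j|i}M_i+\delta_j^TW+\epsilon_j\quad(1\le j\le K),\qquad
Y=h_Y\Big(\sum_{j=1}^K\beta_jM_j,\ S,\ W,\ \epsilon_Y\Big),\tag{1}
$$

and write $\alpha_j=\xi_{j|0}$.

**Assumption 1.** The data are $n$ independent copies from (1), and $(S,W),\epsilon_1,\dots,\epsilon_K,\epsilon_Y$ are mutually independent. Their distributions and the measurable function $h_Y$ are arbitrary and unknown.

Put $\eta_K=\beta_K$ and $\eta_k=\beta_k+\sum_{j>k}\xi_{j|k}\eta_j$. Fix $d\ge2$ and $0=k_0<k_1<\dots<k_{d-1}=k\le K$. The pathway $S\to M_{k_1}\to\cdots\to M_k\leadsto Y$ follows the listed edges and then takes any route from $M_k$ to $Y$. Its coefficients are

$$
\theta_l=\xi_{k_l|k_{l-1}}\quad(l<d),\qquad \theta_d=\eta_k .
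$$

The case $d=2$, with $\theta=(\alpha_k,\eta_k)$, is the composite pathway of Kundu, Chen and Song. For $d>2$, we interpret the pathway within the structural model (1).

### 2.2 Outcome models

The next assumption is needed only for statements about power.

**Assumption 2.** The class $\mathcal P$ consists of laws satisfying Assumption 1, with $K$ and $\dim W$ fixed. The following hold uniformly over $\mathcal P$.

1. The outcome follows a given one of the linear, probit, logistic, Poisson and negative binomial models, with predictor $L=\gamma_SS+\sum_j\beta_jM_j+\delta_Y^TW$. The linear model is $Y=L+\epsilon_Y$, fitted by least squares.
2. All coefficients are bounded, and a negative binomial dispersion lies in a compact subset of $(0,\infty)$. The $\epsilon_j$, and $\epsilon_Y$ in the linear model, have mean zero and variances bounded away from zero. The eigenvalues of the second-moment matrix of $(S,W)$ are bounded away from zero.
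3. Each moment of $(S,W,\epsilon_1,\dots,\epsilon_K,Y)$ is bounded. In the count models, so is $\mathbb E\exp\{t\|(S,W,\epsilon_1,\dots,\epsilon_K)\|\}$ for each $t$.
4. The maximum likelihood estimator of the outcome parameters is $\sqrt n$-consistent.

In each model, the score for the predictor is proportional to $\rho(Y,L)$, where

$$
\rho(y,u)=w(u)\{y-g(u)\},\qquad w>0,\quad g'>0,
$$

and $g$ is the mean function. The weight is $w=1$ for the linear, logistic and Poisson models. It is $\phi/\{\Phi(1-\Phi)\}$ for the probit model, and $(1+\varsigma e^u)^{-1}$ for the negative binomial model with dispersion $\varsigma$.

## 3 Estimation

Estimate the mediator equations by least squares and the outcome equation by maximum likelihood. Let $\hat\theta_l$ be the plug-in estimator, $\sigma_l$ the standard deviation of its influence function, and $\hat\sigma_l$ a uniformly consistent estimator of $\sigma_l$. The Wald statistics are $T_l=\sqrt n\,\hat\theta_l/\hat\sigma_l$.

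For $l<d$, let $X_l$ consist of the regressors in the equation for $M_{k_l}$ other than $M_{k_{l-1}}$. Let $X_d=(S,W,M_1,\dots,M_{k-1})$, let $D=(M_{k+1},\dots,M_K)$, and let $\beta_D$ collect the coefficients of $D$. Solving (1) gives

$$
D=\Lambda X_d+\lambda\epsilon_k+E,\qquad
\sum_j\beta_jM_j=(\text{linear in }X_d)+\eta_k\epsilon_k+F.\tag{2}
$$

Here $E$ is linear in $\epsilon_{k+1},\dots,\epsilon_K$, $F=\beta_D^TE$, and $\eta_k=\beta_k+\beta_D^T\lambda$. If $k=K$, then $D$ is empty and $F=0$.

Under Assumption 2, write $L=L^\circ+\eta_k\epsilon_k$ with $L^\circ=\gamma^TX_d+F$, and put $\mathcal I=\mathbb E\{w(L)g'(L)\}$. For $l<d$, let $R_l$ be the population least-squares residual of $M_{k_{l-1}}$ on $X_l$. Define

$$
\Psi_l=\frac{R_l\epsilon_{k_l}}{s_l}\quad(l<d),\qquad
\Psi_d=\frac{\epsilon_k\{\rho(Y,L)+\mathcal IF\}}{s_d},\tag{3}
$$

where $s_l$ is the standard deviation of the numerator. Finally, let $c_l=\mathbb ER_l^2$ for $l<d$, and $c_d=\mathcal I\operatorname{var}(\epsilon_k)$. The following expansion is standard.

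**Lemma 1.** *Under Assumption 2, the $\Psi_l$ are centered and orthonormal. Along any sequence in $\mathcal P$, the $\sigma_l$ are bounded, and $\sqrt n\theta_l\to\pm\infty$ implies $T_l\to\pm\infty$ in probability. If $\sqrt n\theta_l$ is bounded, then $\sigma_l=s_l/c_l+o(1)$ and*

$$
T_l=\sqrt n\,\theta_l/\sigma_l+n^{-1/2}\sum_{i=1}^n\Psi_{l,i}+o_P(1).
$$

The proof is in Supplementary Section A.1.

## 4 Inference

### 4.1 Hypothesis testing problem

We test

$$
H_0:\ \theta_1\cdots\theta_d=0\qquad\text{against}\qquad H_1:\ \theta_1\cdots\theta_d\ne0.\tag{4}
$$

In the Gaussian limit, similarity rests on two facts: the statistic of a null coefficient has a known law, and it is independent of the remaining statistics. Permutation methods give finite-sample guarantees for one coefficient of a linear model (Lei and Bickel, 2021; Guan, 2023), but they do not give this independence. For instance, when $\alpha_k=0$ and $\eta_k\ne0$, both statistics depend on $\epsilon_k$, the second through the unknown function $h_Y$.

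Using a separate subsample for each coefficient restores independence, but loses a fixed fraction of the information. We instead use every fold for every coefficient, and remove the dependence afterwards.

### 4.2 Exactly centered fold statistics

For $n\ge4$, let $Q=\lfloor n^{1/4}\rfloor$ and $m=2\lfloor n/(2Q+2)\rfloor$. Split the sample at random into $Q$ folds of size $m$ and a pilot sample of size $n-Qm\ge m$.

Choose a working outcome model from Section 2.2 and fit it on the pilot sample. This gives $\hat\beta_D$ and, if needed, the dispersion used in $\rho$. Let $\hat\gamma$ be the coefficient in the pilot regression of the fitted predictor on $X_d$. Let $\hat s_l^2$ be the pilot mean square of the numerator in (3), computed from residuals and fitted values. Use fixed default values if an estimate is undefined or $\hat s_l=0$.

Within a fold, each variable denotes its column or matrix of $m$ observations. Index the rows modulo $m$, and consider the $m/2$ permutations

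$$
\pi(i)=2r+1-i,\qquad r=1,\dots,m/2.
$$

Each exchanges the rows in pairs. Let $\operatorname{Res}(\cdot\mid\cdot)$ denote the least-squares residual within the fold, and set

$$
\begin{aligned}
t_l(\pi)&=\frac{(M_{k_l}-\pi M_{k_l})^T\operatorname{Res}(M_{k_{l-1}}\mid X_l,\pi X_l)}{\sqrt m\,\hat s_l}\qquad(l<d),\\
t_d(\pi)&=\frac{(M_k-\pi M_k)^T\operatorname{Res}\{\rho(Y,\tilde L)\mid X_d,\pi X_d\}}{\sqrt m\,\hat s_d},\\
\tilde L&=X_d\hat\gamma+\operatorname{Res}(D\mid X_d,\pi X_d,M_k,\pi M_k)\,\hat\beta_D .
\end{aligned}\tag{5}
$$

Augmenting a regression with permuted covariates is the device of Guan (2023). The sign change under a swap is the principle behind knockoff statistics (Barber and Candès, 2015). The choice of $\tilde L$ preserves this sign change while retaining the information in the downstream mediators.

Clip each $t_l(\pi)$ to $[-Q^{1/8},Q^{1/8}]$, and let $A_{ql}$ be the average of the clipped values over $\pi$ in fold $q$.

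**Lemma 2.** *Under Assumption 1, the vectors $A_1,\dots,A_Q$ are independent given the pilot sample. If $\theta_l=0$, each $A_{ql}$ has conditional mean zero.*

The proof is in Supplementary Section A.2.

### 4.3 Decoupling

This step applies to any vectors $a_1,\dots,a_Q\in[-b,b]^d$, where $0<b\le1$. Write $\langle x\rangle=(1+x^2)^{1/2}$, and put

$$
y_q=(a_q,a_qa_q^T),\qquad y=\sum_qy_q=(z,V),\qquad
N=\lfloor b^{-1/(8d+4)}\rfloor,\qquad \tau=N^{-(2d+1)}.
$$

For $0\le i<N$, define

$$
\mathcal B_i(x)=\binom{N-1}{i}\Phi(x)^i\{1-\Phi(x)\}^{N-1-i},\qquad
u_i=\mathcal B_i-\frac1N,\qquad
f_i(x)=\frac1{\phi(x)}\int_x^\infty u_i\,d\Phi .
$$

Then $\int u_i\,d\Phi=0$, and $f_i$ solves the equation of Stein (1972), $xf_i-f_i'=u_i$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $(x,v)\in\mathbb R^d\times\mathbb R^{d\times d}$, $\mathbf i\in\{0,\dots,N-1\}^d$ and nonempty $J\subseteq\{1,\dots,d\}$, put

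$$
\chi(x,v)=\prod_{l,l'}\zeta\Big(\frac{v_{ll'}-1_{l=l'}}{\tau\langle\tau x_l\rangle\langle\tau x_{l'}\rangle}\Big),\qquad
h_{\mathbf i,J}(x,v)=\chi(x,v)\prod_{l\in J}f_{i_l}(x_l).
$$

Form the leave-out sums

$$
U_{\mathbf i,J}=\sum_{(q_l)_{l\in J}\ \mathrm{distinct}}\Big(\prod_{l\in J}a_{q_ll}\Big)\,h_{\mathbf i,J}\Big(y-\sum_{l\in J}y_{q_l}\Big),\tag{6}
$$

and let

$$
\mathsf p_{\mathbf i}=N^{-d}+\kappa\sum_{J\ne\emptyset}N^{|J|-d}U_{\mathbf i,J},\qquad \kappa=\frac N{N+C_d}.\tag{7}
$$

The constant $C_d$ is specified by (A.4) and depends only on $d$ and $\zeta$. Draw $I=(I_1,\dots,I_d)$ with probabilities $\mathsf p_{\mathbf i}$, draw independent uniform variables $\upsilon_l$ on $(0,1)$, and return

$$
Z_l=\Phi^{-1}\{(I_l+\upsilon_l)/N\}.\tag{8}
$$

**Theorem 1.** *For every input, (7) is a probability distribution. Moreover:*

*(a) Suppose that the $a_q$ are independent random vectors and that, for some $l$, $\mathbb Ea_{ql}=0$ for all $q$. Then $Z_l$ is standard normal and independent of $(Z_{l'})_{l'\ne l}$.*

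*(b) Suppose that the input satisfies*

$$
|V_{ll'}-1_{l=l'}|\le b\,\langle z_l\rangle\langle z_{l'}\rangle\qquad\text{for all }l,l'.\tag{9}
$$

*Then, given the input, the law of $I$ is within $C/N$ in total variation of that of independent $\operatorname{Bin}\{N-1,\Phi(z_l)\}$ variables. In particular, the conditional mean of $|\Phi(Z_l)-\Phi(z_l)|$ is at most $CN^{-1/2}$. Here $C$ depends only on $d$ and $\zeta$.*

The proof is in Supplementary Section A.3. Part (a) allows arbitrary dependence among the coordinates of $a_q$, and arbitrary means for its other coordinates.

For a single bounded mean, Romano and Wolf (2000) reconciled conservative finite-sample coverage with asymptotic efficiency. Zhu and Duchi (2026) use leave-one-out certificates to prove the validity of mean tests. Here we need equality in law, simultaneously on several intersecting null hypotheses.

### 4.4 Exact tests for sequentially ordered mediation

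Apply (8) with $a_q=A_q/\sqrt Q$ and $b=Q^{-1/4}$. For $n<4$, let $Z$ be an independent standard normal vector.

**Theorem 2.** *The statistic $Z=(Z_1,\dots,Z_d)$ has the following properties.*

*(a) Under Assumption 1 alone, for every $n$ and every $l$ with $\theta_l=0$, the variable $Z_l$ is exactly standard normal and independent of $(Z_{l'})_{l'\neq l}$.*

*(b) Under Assumption 2, for every $l$,*

$$
\sup_{P\in\mathcal P}\mathbb E_P|\Phi(Z_l)-\Phi(T_l)|\longrightarrow0 .
$$

*(c) Along any sequence in $\mathcal P$ with $\sqrt n\theta_l/\sigma_l\to\mu_l\in\mathbb R$ for all $l$, the law of $Z$ converges to $\mathcal N(\mu,I_d)$ in total variation.*

In (b) and (c), the working model is the one in Assumption 2. The proof is in Supplementary Sections A.4 and A.5. To state the consequences for (4), let $p_l=2\Phi(-|Z_l|)$.

**Corollary 1.** *The exact statements below hold for every $n$ under Assumption 1 and $H_0$. The limits hold under Assumption 2.*

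*(i) Let $\varphi:\mathbb R^d\to[0,1]$ be any measurable test whose mean under $\mathcal N(\mu,I_d)$ is $\psi$ whenever $\mu_1\cdots\mu_d=0$. Then $\mathbb E\varphi(Z)=\psi$ exactly. Along the sequences of Theorem 2(c), its power converges to that of $\varphi$ under $\mathcal N(\mu,I_d)$.*

*(ii) The $p$-value $p=(p_1+\dots+p_d)\bmod 1$ is exactly uniform. If $F_r$ is the distribution function of $t_r$, then $F_r^{-1}(1-p/2)\prod_l\operatorname{sign}Z_l$ has exactly the $t_r$ law. If at least $d-1$ of the $|\sqrt n\theta_l|$ diverge, then $p-\max_l2\Phi(-|T_l|)\to0$ in probability.*

*(iii) For $0<\psi\le1/2$, the test*

$$
\varphi_\psi=\psi+(1-\psi)\prod_{l=1}^d\frac{1\{p_l\le\psi\}-\psi}{1-\psi}
$$

*has null rejection probability exactly $\psi$. Let $\varpi_l$ be the power of the two-sided level-$\psi$ normal test at mean $\sqrt n\theta_l/\sigma_l$. Uniformly over $\mathcal P$,*

$$
\mathbb E\varphi_\psi=\psi+(1-\psi)^{1-d}\prod_l(\varpi_l-\psi)+o(1).\tag{10}
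$$

*The leading expression is at least $\psi$, and at least the limiting MaxP power $\prod_l\varpi_l$. It exceeds the latter by an amount bounded away from zero when two or more of the $\sqrt n\theta_l$ stay bounded.*

The proof is in Supplementary Section A.6. We claim no novelty for the combination rules themselves. In particular, the product in (iii) underlies the error estimator of Liu and Lin (2026).

Part (ii) is the exact counterpart of Theorem 3 of Kundu, Chen and Song. When one factor is fixed and nonzero, it has the local power of the Wald test for the other factor. Single-split SOMET with a fixed number of folds has the smaller power of a $t$ test there. Part (i) makes the test of Miles and Chambaz exact, with unchanged local power. Part (iii) also covers Sobel's test, which rejects only when MaxP does.

The class of power functions in (i) cannot be enlarged. In the parametric models with normal errors, the least favorable submodel through a point with $\theta=0$ has limit experiment $\mathcal N(\mu,I_d)$. A pointwise limit of power functions is the power function of a test in the limit experiment (van der Vaart, 1998, Theorem 15.1). Hence any local power function attained on this submodel by asymptotically similar tests is also attained by exactly similar, distribution-free tests.

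## 5 Concluding Remarks

For sequentially ordered mediators, an exact null law is compatible with full first-order power at the singular point, even when the null leaves the error distributions and the link unspecified.

The result has three limitations. First, the mediator equations must be linear with independent errors. Second, $Z$ is randomized, although Theorem 2(b) shows that the effect of the randomization vanishes in the limit. Third, the tuning was chosen to keep the proof short. The resolution $N$ grows like $n^{1/(128d+64)}$, and $Z$ is pure noise while $N=1$. Theorem 2 therefore determines what is attainable, but this tuning has no useful power at realistic sample sizes.

The statistics (5) also give a simpler exact procedure. Assign disjoint folds to the $d$ coefficients and fix one $\pi$. By the proof of Lemma 2, the $t_l(\pi)$ of a null coefficient are conditionally independent and symmetric. The randomized sign-flip $p$-value of their sum, transformed by $\Phi^{-1}$, thus satisfies Theorem 2(a). This version can be used below any chosen sample size without affecting the theorem, but it does not have the efficiency in (b). The best possible rate in Theorem 2(b) remains open.

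# Supplementary Materials

## A Proof of Main Results

### A.1 Proof of Lemma 1

All bounds are uniform over $\mathcal P$. The vector $(S,W,M_1,\dots,M_K)$ is the image of $(S,W,\epsilon_1,\dots,\epsilon_K)$ under a bounded linear map with bounded inverse. Its second-moment matrix is therefore uniformly nonsingular.

The function $wg'$ is positive and continuous, and fourth moments are bounded. Truncation to a large ball shows that this matrix stays uniformly nonsingular after weighting by $w(L)g'(L)$. It also shows that the $c_l$ and $s_l$ are bounded away from zero.

The functions $w$ and $g$ and their derivatives grow at most polynomially, or exponentially in the count models. Hence all Taylor remainders here and in Section A.4 have envelopes with bounded moments.

Expanding the estimating equations shows that each $\hat\theta_l$ is asymptotically linear with bounded $\sigma_l$. An estimated dispersion makes no first-order contribution, because the derivative of $\rho(Y,L)$ with respect to it has conditional mean zero. This proves the claim for divergent $\sqrt n\theta_l$. For $l<d$, the least-squares influence function is $s_l\Psi_l/c_l$.

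For $l=d$, suppose that $\eta_k\to0$, and express the outcome model in the regressors $(X_d,E,\epsilon_k)$. The fitted coefficient of $\epsilon_k$ is $\hat\beta_k+\hat\beta_D^T\lambda$. In the information matrix, the entries linking $\epsilon_k$ to $(X_d,E)$ are $o(1)$, and the diagonal entry for $\epsilon_k$ is $c_d+o(1)$. The influence function of this fitted coefficient is thus $\epsilon_k\rho(Y,L)/c_d+o(1)$ in $L^2$.

The residuals of the downstream mediator equations are orthogonal to $(X_d,M_k)$. It follows that $\hat\eta_k=\hat\beta_k+\hat\beta_D^T\hat\lambda$, where $\hat\lambda$ is the coefficient of $M_k$ in the regression of $D$ on $(X_d,M_k)$. The additional term $\hat\beta_D^T(\hat\lambda-\lambda)$ has influence function $\epsilon_kF/\operatorname{var}(\epsilon_k)$. The two contributions sum to $s_d\Psi_d/c_d+o(1)$, which gives the stated expansion.

For $l<l'<d$, the centered factor $\epsilon_{k_{l'}}$ is independent of the other factors of $\Psi_l\Psi_{l'}$. Also, $\rho(Y,L)+\mathcal IF$ has mean zero given $(X_d,M_k)$, and these variables determine $\epsilon_k$ and every $\Psi_l$ with $l<d$. The $\Psi_l$ are therefore centered and orthonormal. ∎

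### A.2 Proof of Lemma 2

Condition on the split and the pilot sample. The folds are independent. Since clipping is an odd function, it suffices to show that each $t_l(\pi)$ is symmetric about zero.

Suppose that $l<d$ and $\theta_l=0$, and let $e$ be the column of $\epsilon_{k_l}$. Then $M_{k_l}-e$ lies in the span of $X_l$, so $M_{k_l}-\pi M_{k_l}$ may be replaced by $e-\pi e$ in (5). The residual that it multiplies is independent of $e$. Replacing $e$ by $\pi e$ preserves the joint law and reverses the sign of $t_l(\pi)$.

Suppose that $\theta_d=0$, and let $e$ be the column of $\epsilon_k$. Again, $M_k-\pi M_k$ may be replaced by $e-\pi e$. By (2), $e$ is independent of $(X_d,E,Y)$, and

$$
\operatorname{Res}(D\mid X_d,\pi X_d,M_k,\pi M_k)=\operatorname{Res}(E\mid X_d,\pi X_d,e,\pi e).
$$

Because $\pi^2$ is the identity, this residual is unchanged when $e$ is replaced by $\pi e$. That replacement preserves the joint law, fixes $Y$ and $\tilde L$, and reverses the sign of $t_d(\pi)$. ∎

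### A.3 Proof of Theorem 1

Constants depend only on $d$ and $\zeta$. We use $b\le\tau^4$ and $\tau\langle x\rangle\le\langle\tau x\rangle\le\langle x\rangle$.

*Step 1: the Stein solutions.* We claim that

$$
|f_i^{(r)}(x)|\le CN^r\langle x\rangle^{-1-r},\qquad 0\le r\le2d.\tag{A.1}
$$

The $j$th derivative of a Bernstein basis polynomial of degree $N-1$ is bounded by $(2N)^j$ on $[0,1]$. The derivatives of $\Phi$ decay faster than any power. Hence $|u_i^{(j)}(x)|\le CN^j\langle x\rangle^{-j}$. For $x\ge0$,

$$
f_i(x)=\int_0^\infty u_i(x+t)e^{-xt-t^2/2}\,dt .
$$

Differentiate under the integral and use $\int_0^\infty t^je^{-xt-t^2/2}dt\le C\langle x\rangle^{-1-j}$. For $x<0$, the identity $\int u_i\,d\Phi=0$ allows the same argument on $(-\infty,x)$.

*Step 2: a deterministic approximation.* We show that, for every input,

$$
\Big|U_{\mathbf i,J}-\chi(y)\prod_{l\in J}u_{i_l}(z_l)\Big|\le C\tau N^d .\tag{A.2}
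$$

Write $h=h_{\mathbf i,J}$ and $\omega_l=\langle z_l\rangle$. Let $\Omega$ be the box defined by $|x_l-z_l|\le db$ and $|v_{ll'}-V_{ll'}|\le db^2$. It contains every point at which $h$ is evaluated below. If $\chi$ vanishes on $\Omega$, both terms in (A.2) are zero.

Otherwise, all arguments of $\zeta$ are bounded by two at some point of $\Omega$. Since $b^2\le\tau$ and $b\le 1$, they are bounded by $C$ throughout $\Omega$. In particular, with $r_q=\max_l|a_{ql}|/\omega_l\le b$,

$$
|V_{ll'}-1_{l=l'}|\le C\tau\omega_l\omega_{l'},\qquad
\sum_qr_q^2\le\sum_l\frac{V_{ll}}{\omega_l^2}\le C,\qquad
\sum_qr_q^3\le Cb.\tag{A.3}
$$

In a bound for a derivative of $\chi$ on $\Omega$, the chain rule gives the following factors:

- each derivative in $x_l$ contributes $C\tau/\langle\tau z_l\rangle\le C\min(\tau,\omega_l^{-1})$;
- each derivative in $v_{ll'}$ contributes $C/(\tau\langle\tau z_l\rangle\langle\tau z_{l'}\rangle)\le C\tau^{-3}/(\omega_l\omega_{l'})$.

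Accordingly, give $\partial_l=\partial/\partial x_l$ the *weight* $N/\omega_l$, give $\partial/\partial v_{ll'}$ the weight $\tau^{-3}/(\omega_l\omega_{l'})$, and give translations weight one. Weights multiply under composition. For sums and integrals, they add with the absolute values of the coefficients.

By (A.1) and Leibniz's rule, an operator $\mathcal T$ of order at most $2d$, whose translations keep $y$ in $\Omega$, satisfies

$$
|(\mathcal Th)(y)|\le C\,\mathrm{weight}(\mathcal T)\prod_{l\in J}\omega_l^{-1}.
$$

The operator $a_qa_q^T\cdot\nabla_v$ has weight at most $C\tau^{-3}r_q^2$. Since $r_q\le\tau^4$, the operator $y_q\cdot\nabla$ has weight at most $CNr_q$.

For nonempty $B\subseteq J$, define

$$
\mathcal T_Bh=\sum_q\Big(\prod_{l\in B}a_{ql}\Big)h(\,\cdot-|B|y_q).
$$

The input is fixed, so these are commuting operators with constant coefficients. Inclusion–exclusion over coincidences among the indices in (6) gives

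$$
U_{\mathbf i,J}=\sum_{\mathcal C}\Big[\prod_{B\in\mathcal C}(-1)^{|B|-1}(|B|-1)!\,\mathcal T_B\Big]h\,(y),
$$

where $\mathcal C$ runs over the partitions of $J$. We bound the factors according to the block size.

For a singleton, Taylor's formula gives

$$
\mathcal T_{\{l\}}h=z_lh-\sum_{l'}V_{ll'}\partial_{l'}h-\sum_qa_{ql}(a_qa_q^T\cdot\nabla_v)h
+\sum_qa_{ql}\int_0^1(1-t)(y_q\cdot\nabla)^2h(\,\cdot-ty_q)\,dt .
$$

By (A.3), the difference $\mathcal T_{\{l\}}-(z_l-\partial_l)$ has weight at most $C\omega_l(\tau N+b\tau^{-3}+bN^2)\le C\tau N\omega_l$. The operator $z_l-\partial_l$ has weight at most $2N\omega_l$.

For a pair $l\ne l'$, the operator $\mathcal T_{\{l,l'\}}$ is multiplication by $V_{ll'}$ plus a first-order Taylor remainder. Its weight is at most $C(\tau+Nb)\omega_l\omega_{l'}$. For $|B|\ge3$, the definition of $\mathcal T_B$ gives weight at most $Cb\prod_{l\in B}\omega_l$. Thus every block of size at least two has weight at most $C\tau N\prod_{l\in B}\omega_l$.

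Each product has at most $d$ factors, so

$$
U_{\mathbf i,J}=\Big[\prod_{l\in J}(z_l-\partial_l)\Big]h\,(y)+O(\tau N^d).
$$

In the leading expression, the terms in which a derivative falls on $\chi$ are $O(\tau)$, because $|f_i|\le C$ and $|u_i|\le1$. By Stein's equation, the remaining term is $\chi(y)\prod_{l\in J}u_{i_l}(z_l)$. This proves (A.2).

*Step 3: nonnegativity and part (b).* Put $\mathcal B_{\mathbf i}(z)=\prod_l\mathcal B_{i_l}(z_l)=\prod_l\{N^{-1}+u_{i_l}(z_l)\}$. Expand this product and use (A.2), noting that $\tau N^d=N^{-d-1}$. We obtain a constant $C_d$ such that, for every input,

$$
\Big|\sum_{J\ne\emptyset}N^{|J|-d}U_{\mathbf i,J}-\chi(y)\{\mathcal B_{\mathbf i}(z)-N^{-d}\}\Big|\le C_dN^{-d-1}.\tag{A.4}
$$

Therefore $\mathsf p_{\mathbf i}\ge(1-\kappa)N^{-d}-\kappa C_dN^{-d-1}=0$. Since $\sum_if_i=0$, we have $\sum_{\mathbf i}U_{\mathbf i,J}=0$, and so $\sum_{\mathbf i}\mathsf p_{\mathbf i}=1$.

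Condition (9) implies $\chi(y)=1$, because $b\le\tau^3$. In that case,

$$
\sum_{\mathbf i}|\mathsf p_{\mathbf i}-\mathcal B_{\mathbf i}(z)|\le2(1-\kappa)+C_d/N\le3C_d/N .
$$

The last claim in (b) follows from (8) and the binomial variance.

*Step 4: part (a).* Let $J$ contain $l$. In each summand of (6), every factor other than $a_{q_ll}$ depends only on the vectors $a_q$ with $q\ne q_l$. Hence $\mathbb EU_{\mathbf i,J}=0$. The remaining terms of (7) do not involve $i_l$.

Thus $\Pr(I=\mathbf i)=\mathbb E\mathsf p_{\mathbf i}$ does not depend on $i_l$. This means that $I_l$ is uniform and independent of the other coordinates, and (8) gives the claim. ∎

### A.4 Expansion of the fold statistics

Fix a sequence of laws in $\mathcal P$. For variables indexed by folds, permutations or rows, write $\tilde O(r)$ if, for every $\varepsilon>0$, they are all bounded by $n^\varepsilon r$ with probability tending to one.

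There are polynomially many indices. By Markov's inequality, variables with bounded moments of every order are $\tilde O(1)$. A fold average of such a function of rows $i$ and $\pi(i)$ is an average over $m/2$ independent pairs. By Rosenthal's inequality, it differs from its mean by $\tilde O(m^{-1/2})$.

The pilot estimates are smooth functions of sample averages evaluated at $\sqrt m$-consistent estimates. Their errors are therefore $O_P(m^{-1/2})$.

Define

$$
(e_l,G_l)=(\epsilon_{k_l}+\theta_lR_l,\ R_l)\quad(l<d),\qquad
(e_d,G_d)=\big(\epsilon_k,\ \rho(Y,L^\circ)+\mathcal IF\big).
$$

Then

$$
\mathbb Ee_l=0,\quad \mathbb EG_l=O(|\theta_l|),\quad
\|e_lG_l-s_l\Psi_l\|_2=O(|\theta_l|),\quad
\mathbb E(e_lG_l)=\theta_lc_l',\tag{A.5}
$$

where $c_l'=c_l$ for $l<d$, and

$$
c_d'=\mathbb E\Big\{\epsilon_k^2\,w(L^\circ)\int_0^1g'(L^\circ+t\eta_k\epsilon_k)\,dt\Big\}=c_d+O(|\eta_k|).
$$

The $c_l'$ are bounded. Truncation, as in Section A.1, shows that they are bounded away from zero on all of $\mathcal P$.

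**Lemma A.1.** *For every $l$,*

$$
t_l(\pi)=\frac{(e_l-\pi e_l)^TG_l}{\sqrt m\,s_l}+\tilde O(m^{-1/2}+|\theta_l|).
$$

*Proof.* Drop the subscript on $e$ and $G$. Let $X^+=[X_l,\pi X_l]$, with the repeated constant column deleted. Its population Gram matrix is uniformly nonsingular, since paired rows are independent. As $e$ is centered and uncorrelated with $X_l$,

$$
\tilde e:=\operatorname{Res}(e-\pi e\mid X^+)=e-\pi e-X^+\mathbf c,\qquad \mathbf c=\tilde O(m^{-1/2}).
$$

The mediator in the first factor of (5) differs from $e$ by a linear function of $X_l$. For $l<d$, the numerator in (5) is therefore $\tilde e^TG$. Since $(X^+)^TG=\tilde O(\sqrt m)$, it equals $(e-\pi e)^TG+\tilde O(1)$.

For $l=d$, the numerator is $\tilde e^T\rho(Y,\tilde L)$. Let $H$ be the projection onto $[X^+,e,\pi e]$. By (2),

$$
\tilde L-L^\circ=X_d(\hat\gamma-\gamma)+E(\hat\beta_D-\beta_D)-HE\hat\beta_D .
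$$

The population Gram matrix of $[X^+,e,\pi e]$ is block diagonal in these three blocks, and $E$ is uncorrelated with all of them. With $\sigma_e^2=\operatorname{var}(\epsilon_k)$, it follows that

$$
\tilde L-L^\circ=[X^+,E]\,\mathbf c'
-\Big\{\frac{e^TF}{m\sigma_e^2}+\tilde O(m^{-1})\Big\}e
-\Big\{\frac{(\pi e)^TF}{m\sigma_e^2}+\tilde O(m^{-1})\Big\}\pi e.\tag{A.6}
$$

Here $\mathbf c'$ and both coefficients in braces are $\tilde O(m^{-1/2})$.

Let $\rho_i$ and $\rho_i'$ denote $\rho$ and its derivative in $u$, evaluated at $(Y_i,L_i^\circ)$. Given the regressors, their means are $0$ and $-w(L_i^\circ)g'(L_i^\circ)$, up to errors that are $O(|\eta_k|)$ in every $L^p$. In particular, $(X^+)^T\rho(Y,L^\circ)=\tilde O(\sqrt m+m|\eta_k|)$. Taylor's formula now gives

$$
\tilde e^T\rho(Y,\tilde L)=\sum_i(e_i-e_{\pi(i)})\big\{\rho_i+\rho_i'(\tilde L_i-L_i^\circ)\big\}+\tilde O(1+\sqrt m|\eta_k|).
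$$

In the negative binomial model, estimating the dispersion adds $(\hat\varsigma-\varsigma)\sum_i(e_i-e_{\pi(i)})\partial_\varsigma\rho_i+\tilde O(1)$. This has the order of the displayed error, because $\partial_\varsigma\rho_i$ has conditional mean $O(|\eta_k|)$.

For a column $x$, consider $m^{-1}\sum_i(e_i-e_{\pi(i)})\rho_i'x_i$. Up to $\tilde O(m^{-1/2}+|\eta_k|)$, it equals

- $0$ when $x$ is a column of $[X^+,E]$;
- $-\mathcal I\sigma_e^2$ when $x=e$;
- $\mathcal I\sigma_e^2$ when $x=\pi e$.

Substituting (A.6), the derivative term contributes $\mathcal I(e-\pi e)^TF$, up to the same error as before. The numerator is thus $(e-\pi e)^TG+\tilde O(1+\sqrt m|\eta_k|)$.

In both cases, the numerator divided by $\sqrt m$ is $\tilde O(1+\sqrt m|\theta_l|)$. Replacing $\hat s_l$ by $s_l$ therefore costs $\tilde O(m^{-1/2}+|\theta_l|)$. ∎

### A.5 Proof of Theorem 2

*Part (a).* We have $|a_{ql}|\le Q^{-3/8}\le b$, so Lemma 2 and Theorem 1(a) apply conditionally on the pilot sample. The conditional law of $Z_l$, given the pilot sample and the other coordinates, is $\mathcal N(0,1)$. This proves (a).

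*Part (b).* It suffices to treat an arbitrary sequence in $\mathcal P$, passing to subsequences as needed. Put

$$
\nu_l=\frac{\sqrt m\,\theta_lc_l'}{s_l},\qquad
\Xi_{ql}=\frac1{\sqrt m\,s_l}\sum_{i\in\text{fold }q}\{e_{l,i}G_{l,i}-\mathbb E(e_lG_l)\}.
$$

The vectors $\Xi_q$ are independent and centered, with bounded moments of every order. Lemma A.1 gives $t_l(\pi)=\nu_l+\tilde O(1)$. We may assume that each $\sqrt n\theta_l$ converges in $[-\infty,\infty]$, and that each $l$ stays in one of the following two cases.

*Case 1: $|\nu_l|>Q^{1/16}$.* With probability tending to one, every $A_{ql}$ has the sign of $\theta_l$ and modulus at least one. Then $z_l$ has that sign and $|z_l|\ge\sqrt Q$. Clipping gives $|V_{ll'}-1_{l=l'}|\le Q^{1/4}$, so (9) holds for every pair containing $l$.

*Case 2: $|\nu_l|\le Q^{1/16}$.* With probability tending to one, no $t_l(\pi)$ is clipped. Since $m\asymp Q^3$, we have $m^{-1/2}+|\theta_l|=O(Q^{-1})$.

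As $\pi$ varies, $\pi(i)$ runs once through the rows of parity opposite to $i$. The average of $(\pi e_l)^TG_l$ over $\pi$ is therefore

$$
\frac m2\big(\bar e_{\rm odd}\bar G_{\rm even}+\bar e_{\rm even}\bar G_{\rm odd}\big)=\tilde O(1+\sqrt m|\theta_l|),
$$

where the bars denote means over the indicated rows. Hence

$$
A_{ql}=\nu_l+\Xi_{ql}+\tilde O(Q^{-1}),\qquad
z_l=z_l^\circ+\tilde O(Q^{-1/2}),\qquad
z_l^\circ:=\sqrt Q\,\nu_l+Q^{-1/2}\sum_q\Xi_{ql}.\tag{A.7}
$$

In particular, $|\nu_l|=\tilde O(Q^{-1/2})\langle z_l\rangle$. If $l$ and $l'$ are both in Case 2, then (A.5) and Lemma 1 give $\mathbb E(\Xi_{ql}\Xi_{ql'})=1_{l=l'}+O(Q^{-1})$. Therefore

$$
V_{ll'}-1_{l=l'}=\tilde O\big(Q^{-1/2}+|\nu_l|+|\nu_{l'}|+|\nu_l\nu_{l'}|\big)
=\tilde O(Q^{-1/2})\langle z_l\rangle\langle z_{l'}\rangle .
$$

Together, the two cases show that (9) holds with probability tending to one. As $N\to\infty$, Theorem 1(b) gives $\Phi(Z_l)-\Phi(z_l)\to0$ in probability.

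It remains to compare $z_l$ with $T_l$. If $\sqrt n\theta_l\to\pm\infty$, both tend to $\pm\infty$, by Lemma 1 and either Case 1 or (A.7). If $\sqrt n\theta_l$ is bounded, then (A.5), (A.7), Lemma 1 and $Qm/n\to1$ give $z_l-T_l\to0$ in probability. Bounded convergence proves (b).

*Part (c).* Every coordinate is now in Case 2. By Theorem 1(b), the law of $I$ is within $o(1)$ in total variation of $\{\mathbb E\mathcal B_{\mathbf i}(z)\}_{\mathbf i}$. The derivatives of $\mathcal B_{\mathbf i}$ of order $r\le3$ are $O(N^r)$, and $N^{d+3}\le Q^{1/4}$. By (A.7),

$$
\sum_{\mathbf i}|\mathcal B_{\mathbf i}(z)-\mathcal B_{\mathbf i}(z^\circ)|\le\min\{2,\ CN^{d+1}\|z-z^\circ\|\}\longrightarrow0
$$

in probability, and hence in mean.

Replace the $\Xi_q$ one at a time by standard normal vectors, as in Lindeberg's method. This changes each $\mathbb E\mathcal B_{\mathbf i}(z^\circ)$ by $O(N^3Q^{-1/2})$ in total, which is $o(1)$ after summing over $\mathbf i$. Also, $\sqrt Q\,\nu\to\mu$. Up to $o(1)$ in total variation, $Z$ is therefore obtained by drawing $x\sim\mathcal N(\mu,I_d)$, drawing $I$ with probabilities $\mathcal B_{\mathbf i}(x)$, and applying (8).

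Apply the same operation to $\Gamma\sim\mathcal N(0,I_d)$, and call the result $\Gamma'$. Since $\int\mathcal B_i\,d\Phi=1/N$, the vector $\Gamma'$ is also standard normal. Moreover, $\Gamma'-\Gamma\to0$ in probability.

Let $\ell(x)=\exp(\mu^Tx-\|\mu\|^2/2)$. When the input is $\mathcal N(\mu,I_d)$, the output has density $\mathbb E\{\ell(\Gamma)\mid\Gamma'\}$ with respect to $\mathcal N(0,I_d)$. Its $L^1$ distance from $\ell$ is at most $\mathbb E|\ell(\Gamma)-\ell(\Gamma')|$. This tends to zero by continuity and uniform integrability. ∎

### A.6 Proof of Corollary 1

(i) Fix $l$. The bounded function $\int\varphi(x)\,d\Phi(x_l)-\psi$ of the remaining coordinates has mean zero under every $\mathcal N(\mu_{-l},I_{d-1})$. By completeness, it vanishes almost everywhere. The vector $Z$ has a Lebesgue density by (8), so Theorem 2(a) gives $\mathbb E\varphi(Z)=\psi$ whenever $\theta_l=0$. The limit follows from Theorem 2(c).

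(ii) If $\theta_l=0$, then $p_l$ is uniform and $\operatorname{sign}Z_l$ is a fair sign. They are independent of each other and of the remaining coordinates. Conditioning on those coordinates proves both exact statements.

For the limit, Theorem 2(b) gives $p_l-2\Phi(-|T_l|)\to0$ in probability for every $l$. At least $d-1$ of the $p_l$ tend to zero. Along subsequences, the remaining one either tends to zero or has a continuous limit law. The sum thus exceeds one with vanishing probability, and the claim follows.

(iii) If exactly $j$ of the $p_l$ exceed $\psi$, then

$$
\varphi_\psi=\psi+(1-\psi)\Big(\frac{-\psi}{1-\psi}\Big)^j .
$$

For $\psi\le1/2$, this lies in $[0,1]$. It equals one for $j=0$ and is positive for $j=2$. Under $H_0$, one factor in the product is centered and independent of the others, so $\mathbb E\varphi_\psi=\psi$.

Consider a subsequence on which every $\sqrt n\theta_l/\sigma_l$ converges in $[-\infty,\infty]$. By Lemma 1 and Theorem 2(b), the indicators $1\{p_l\le\psi\}$ converge jointly to independent Bernoulli variables with means $\lim\varpi_l$. This proves (10), uniformly over $\mathcal P$.

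The leading expression is at least $\psi$ because each $\varpi_l\ge\psi$. The event $j=0$ contributes $\prod_l\varpi_l$ to it, which by Lemma 1 is the limiting power of MaxP. The event $j=2$ adds an amount bounded away from zero whenever two of the $\sqrt n\theta_l$ stay bounded. ∎
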